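\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\n}{\mathfrak{n}}
\newcommand{\Li}{\mathcal{L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\pa}{\partial}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\demo}{\noindent\textit{Proof. }}
\newcommand{\fin}{\hfill$\blacksquare$\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nilpotent and Solvable Approximations of\\ Almost-Riemannian Structures via Triangular Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Jouan and Manriquez: if the nilpotent or solvable approximation of an ARS at a singular point has full rank at some point, then it is a linear ARS on a nilpotent Lie group or on a homogeneous space of such a group. The group is a group of triangular matrices, and the linear vector fields are matrix commutators.
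\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be smooth vector fields near the origin of $\R^n$. They form an orthonormal frame of an almost-Riemannian structure (ARS) when:
\begin{enumerate}
\item they satisfy the rank condition, that is, the Lie algebra they generate has rank $n$ at every point;
\item the singular set $\{\det(X_1,\dots,X_n)=0\}$ is nonempty and has no interior point.
\end{enumerate}
Jouan and Manriquez \cite{JM} approximate such a frame at a singular point by homogeneous vector fields of degrees $-1$ and $0$. Their main theorem says that the approximation, when it is not degenerate, is a linear ARS on a homogeneous space $G/H$ of a specific nilpotent group. It is Corollary \ref{main} below, supplemented by Corollaries \ref{nil} and \ref{nonnil}. Their statements on genericity are not considered here.

The proof in \cite{JM} has five analytic or group-theoretic steps. Completeness comes from solving triangular differential equations. The abstract group $G$ is made to act on $\R^n$, which is Palais' integration theorem \cite{Palais}. A triangular frame is built to get transitivity. Derivations are integrated into linear vector fields of $G$. The projections of these fields are then identified by the results of \cite{Jouan}. The general equivalence theorems of \cite{Jouan} and \cite{AJ} also rest on a theorem of Palais type.

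We use none of these results. Once the approximating fields are written as matrices, the action is a matrix product and the linear fields are $g\mapsto Ag-gA$. One identity, Formula (\ref{key}), shows that they project correctly. The same identity, applied to the Euler field, gives transitivity.

The ingredients are classical. Lifting a vector field to monomials is Carleman's linearization \cite{Carleman}, used in control theory by Brockett \cite{Brockett} among others. It is also a known way of representing nilpotent Lie algebras (see \cite{Etingof}). Commutator fields on matrix groups go back to Markus \cite{Markus}. Homogeneous spaces of nilpotent groups appear as state spaces in Crouch \cite{Crouch} and as tangent spaces in Bella\"iche \cite{Bellaiche}, and passing from local to global by dilations is standard in the latter setting. The ideal $\g$ and the substance of Theorem \ref{algebra} come from \cite{JM}. What is offered here is the proof at the group level.

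\subsection{Nilpotent and solvable approximations}\label{approx}

Suppose that $0$ is singular and that the coordinates are privileged at $0$, with weights $1=w_1\le\dots\le w_n=r$. Degrees are always weighted: $x^\alpha$ has degree $\sum\alpha_iw_i$, and $x^\alpha\pa_j$ has degree $\sum\alpha_iw_i-w_j$. The Euler field
$$
E=\sum_{j=1}^n w_jx_j\pa_j
$$
has degree $0$, its flow consists of the dilations $x\mapsto(e^{w_jt}x_j)_j$, and $[E,F]=sF$ if $F$ is homogeneous of degree $s$. Degrees add under brackets.

Let $\widehat X_i$ and $\widetilde X_i$ be the terms of degrees $-1$ and $0$ in the Taylor expansion of $X_i$. As in \cite{JM}, we take as known that this expansion starts in degree $-1$ and that the nilpotent approximation $\widehat X_1,\dots,\widehat X_n$ satisfies the rank condition at $0$ (see \cite{Bellaiche} or \cite{Jean}).

After an invertible linear change of frame with constant coefficients, there are integers $k\le m\le n$, with $k<n$, such that:
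\begin{itemize}
\item the vectors $\widehat X_1(0),\dots,\widehat X_k(0)$ are independent;
\item the fields $\widehat X_{k+1},\dots,\widehat X_m$ vanish at $0$ and are independent over $\R$;
\item the fields $\widehat X_{m+1},\dots,\widehat X_n$ are identically zero.
\end{itemize}
The approximating frame is
$$
(F_1,\dots,F_n)=(\widehat X_1,\dots,\widehat X_m,\widetilde X_{m+1},\dots,\widetilde X_n).
$$
It is called the \emph{nilpotent approximation} if $m=n$ and the \emph{solvable approximation} otherwise. It satisfies the rank condition at $0$. Moreover $F_j(0)=0$ for all $j>k$, since a field of degree $0$ has no constant term. We call it \emph{nondegenerate} if $\det(F_1,\dots,F_n)$ is not the zero polynomial.

\medskip
\noindent\textbf{Remarks}.
\begin{enumerate}
\item Nondegeneracy is necessary for the $F_i$ to define an ARS. It is how the standing assumption of \cite{JM}, that the $F_i$ are independent, has to be read: independence over $\R$ is not enough (Example 1). We use it only in the last item of Corollary \ref{main}.
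\item The change of frame may alter the metric. For this reason our results also cover all constant linear combinations of the $F_i$.
\end{enumerate}

\subsection{Linear structures}

We follow the conventions of \cite{Jouan}. On a connected Lie group $G$, \emph{invariant} means right-invariant. A vector field is \emph{linear} if its flow is a one-parameter group of automorphisms, and \emph{affine} if it is the sum of a linear field and an invariant one. Let $H$ be a closed subgroup and $\pi:G\to G/H$ the quotient map. A field $\overline F$ on $G$ \emph{projects} onto $F$ if $d\pi(\overline F)=F\circ\pi$. An ARS on $G/H$ is \emph{linear} if it has an orthonormal frame made of projections of affine fields, which may in particular be invariant or linear.

Two textbook facts will be needed.
\begin{enumerate}
\item[(A)] If $\n$ is a Lie algebra of strictly lower triangular real matrices, then $\exp\n$ is a closed matrix group with tangent space $\n$ at the identity, and $\exp:\n\to\exp\n$ is a diffeomorphism. Indeed the logarithm and Campbell--Hausdorff series are finite sums here \cite[Section 1.2]{CG}.
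\item[(B)] If a Lie group $G$ acts smoothly and transitively on a manifold, and $H$ is the stabilizer of a point $p$, then $gH\mapsto g\cdot p$ is a diffeomorphism \cite[Theorem 21.18]{Lee}.
\end{enumerate}

\subsection{Completeness and the generated Lie algebra}

Let $\V$ be the space of polynomial vector fields all of whose terms have degree $\le0$, and $\V^-$ the subspace where they have degree $\le-1$. Since no term has degree below $-r$, the space $\V$ is a finite dimensional Lie algebra and $\V^-$ is a nilpotent ideal. The Lie algebra $\Li$ generated by $F_1,\dots,F_n$ lies in $\V$, so it is finite dimensional too.

Let $\nu(x)\in\R^N$ be the column of all monomials of degree $\le r$, starting with $1$ and listed by nondecreasing degree. The coordinates $x_j$ are among its entries, so $\nu$ has a linear left inverse $\rho:\R^N\to\R^n$. Differentiation along $F\in\V$ does not raise degrees. Hence there is a unique constant matrix $A_F$ such that
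$$
F\nu=A_F\,\nu,
$$
where $F$ is applied to each entry of $\nu$.

\begin{lemma}\label{matrices}
The linear map $F\mapsto A_F$ is injective on $\V$, the matrix $A_F$ is strictly lower triangular if $F\in\V^-$, and
\begin{equation}\label{bracket}
A_{[F,Y]}=A_YA_F-A_FA_Y\qquad(F,Y\in\V).
\end{equation}
Every $F\in\V$ is complete, and its flow $\varphi^F_t$ satisfies
\begin{equation}\label{flow}
\nu(\varphi^F_t(x))=e^{tA_F}\nu(x).
\end{equation}
\end{lemma}

\demo We recover $F$ as $\rho A_F\nu$. A field of $\V^-$ lowers degrees, which gives the triangular form. Formula (\ref{bracket}) follows from $F(Y\nu)=A_Y(F\nu)=A_YA_F\nu$. If $x(t)$ is an integral curve of $F$, then $\xi(t)=\nu(x(t))$ solves $\dot\xi=A_F\xi$, which gives (\ref{flow}) as long as the curve is defined. So $x(t)=\rho\,e^{tA_F}\nu(x(0))$ cannot blow up in finite time.
\fin

\section{The general case}

Both approximations are treated at once, first for the algebra and then for the group. Let $\g$ be the ideal of $\Li$ generated by $F_1,\dots,F_k$.

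\begin{theorem}\label{algebra}
\begin{enumerate}
\item The ideal $\g$ lies in $\V^-$, hence is nilpotent. Every element of $\Li$ acts on it as a derivation, and so does $E$.
\item Every element of $\Li$ is the sum of an element of $\g$ and an element of $\Li$ vanishing at $0$. In particular $\g$ has rank $n$ at $0$.
\end{enumerate}
\end{theorem}

\demo
\begin{enumerate}
\item The ideal $\g$ is spanned by the brackets
\begin{equation}\label{span}
\ad F_{j_s}\cdots\ad F_{j_1}(F_i),\qquad i\le k,\quad s\ge0,\quad 1\le j_1,\dots,j_s\le n.
\end{equation}
Each is homogeneous of degree $\le-1$. Thus $\g\subset\V^-$ and $[E,\g]\subset\g$.
\item The elements of $\Li$ vanishing at $0$ form a subalgebra $\Li_0$. Since $\g$ is an ideal, $\g+\Li_0$ is a subalgebra. It contains all the $F_i$, so it equals $\Li$, whose rank at $0$ is $n$.\fin
\end{enumerate}

By Lemma \ref{matrices}, $\n=\{A_Y:\ Y\in\g\}$ is a Lie algebra of strictly lower triangular matrices. By (A),
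$$
G=\exp\n
$$
is a simply connected nilpotent Lie group. Its invariant fields are the $Y^R(g)=A_Yg$, $Y\in\g$, and (\ref{bracket}) gives $[Y^R,Z^R]=[Y,Z]^R$. So its Lie algebra is $\g$.

\begin{theorem}\label{group}
The space $\R^n$ is diffeomorphic to $G/H$, where $H$ is a closed connected subgroup with Lie algebra $\h=\{Y\in\g:\ Y(0)=0\}$. Under this identification:
\begin{enumerate}
\item each $Y\in\g$ is the projection of the invariant field $Y^R$;
\item each $F\in\V$ with $F(0)=0$ and $[F,\g]\subset\g$ is the projection of the linear field $\X_F(g)=A_Fg-gA_F$.
\end{enumerate}
\end{theorem}

\demo
\textit{The action.} By (\ref{flow}), every element of $G$ preserves $\nu(\R^n)$. Hence the formula $\nu(g\cdot x)=g\,\nu(x)$ defines an action of $G$ on $\R^n$, which is smooth because $g\cdot x=\rho\,g\,\nu(x)$. Put $\pi(g)=g\cdot0$. For $Y\in\g$, Formula (\ref{flow}) gives $\pi(e^{tA_Y}g)=\varphi^Y_t(\pi(g))$, so that $d\pi(Y^R)=Y\circ\pi$.

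\smallskip
\textit{The linear fields.} Let $F$ be as in item 2. By (\ref{bracket}), the commutator with $A_F$ preserves $\n$. So conjugation by $e^{tA_F}$ preserves $\n$, hence $G$. These conjugations form a one-parameter group of automorphisms of $G$, whose generator is $\X_F$. Since $F(0)=0$, Formula (\ref{flow}) gives $e^{-tA_F}\nu(0)=\nu(0)$. Therefore $e^{tA_F}ge^{-tA_F}\nu(0)=e^{tA_F}\nu(\pi(g))$, that is
\begin{equation}\label{key}
\pi\big(e^{tA_F}g\,e^{-tA_F}\big)=\varphi^F_t(\pi(g)).
\end{equation}
Differentiating at $t=0$ gives $d\pi(\X_F)=F\circ\pi$.

\smallskip
\textit{Transitivity.} At the identity, $d\pi$ sends $A_Y$ to $Y(0)$, so it is onto by Theorem \ref{algebra}. Thus $\pi(G)$ contains a neighborhood of $0$. By (\ref{key}) with $F=E$, the set $\pi(G)$ is stable under all dilations. Hence $\pi(G)=\R^n$. By (B), $\pi$ is identified with the quotient map $G\to G/H$, where $H$ is the stabilizer of $0$.

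\smallskip
\textit{The stabilizer.} If $Y\in\h$, then $e^{A_Y}\in H$ by (\ref{flow}). Conversely, if $Y\in\g$ and $e^{A_Y}\in H$, the curve $\varphi^Y_t(0)=\rho\,e^{tA_Y}\nu(0)$ vanishes at every integer $t$. It is polynomial in $t$, so it is zero, and $Y(0)=0$. Thus $H=\exp\{A_Y:\ Y\in\h\}$, which is connected with Lie algebra $\h$.
\fin

\begin{corollary}[Jouan--Manriquez]\label{main}
Let $F_1,\dots,F_n$ be the nilpotent or solvable approximation of an ARS at a singular point.
\begin{enumerate}
\item The space $\R^n$ is the homogeneous space $G/H$ of the simply connected nilpotent group $G$ with Lie algebra $\g$. It is $G$ itself when $\dim\g=n$.
\item The fields $F_1,\dots,F_k$, and any other $F_j$ lying in $\g$, are projections of invariant fields. The fields $F_{k+1},\dots,F_n$ are projections of linear fields. Every element of $\Li$ is the projection of an affine field.
\item If the approximation is nondegenerate, it is a linear ARS on $G/H$. So is every frame obtained from it by an invertible constant linear change.
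\end{enumerate}
\end{corollary}

\demo Items 1 and 2 follow from Theorems \ref{algebra} and \ref{group}. Since $\pi$ is a surjective submersion, $\g$ has rank $n$ everywhere, and so has $\Li$. The singular set is the zero set of a polynomial, which vanishes at $0$ because $F_n(0)=0$. If this polynomial is not zero, the singular set has no interior point. A constant invertible change of frame affects neither $\Li$ nor the singular set.
\fin

\noindent\textbf{Remarks}. These are the same objects as in \cite{JM}.
\begin{enumerate}
\item There $\g$ is introduced as the Lie algebra generated by the brackets (\ref{span}) with $j_1,\dots,j_s>k$. That algebra lies in our ideal. It contains $F_1,\dots,F_k$, and it is stable under $\ad F_j$ for $j>k$ because its generating set is. So it is an ideal of $\Li$, and the two coincide.
\item The field $\X_F$ is the linear field attached to the derivation $\ad F$, since $[\X_F,Y^R](g)=(A_YA_F-A_FA_Y)g=[F,Y]^R(g)$.
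\end{enumerate}

\section{The nilpotent case}

When $m=n$, no field of the frame is both invariant and linear.

\begin{corollary}\label{nil}
If $m=n$, then $\Li$ is nilpotent and $F_j\notin\g$ for $j>k$. For such $j$ and any real numbers $c_i$, the field $F_j+\sum_{i\le k}c_iF_i$ is the projection of an affine field and of no invariant field.
\end{corollary}

\demo Here $\Li\subset\V^-$. The brackets (\ref{span}) with $s\ge1$ have degree $\le-2$, so an element of $\g$ of degree $-1$ is a combination of $F_1,\dots,F_k$. Such a combination vanishes at $0$ only if it is zero. Hence $F_j\notin\g$ for $j>k$. The last assertion follows from Corollary \ref{main}, because invariant fields project onto elements of $\g$.
\fin

\noindent\textbf{Example 1}

Nondegeneracy is stronger than independence over $\R$. In $\R^4$ take
$$
X_1=\pa_x,\quad X_2=\pa_y+x\pa_w,\quad X_3=x\pa_z,\quad X_4=y\pa_z+x^2\pa_w.
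$$
The determinant is $x^3$, while $[X_1,X_2]=\pa_w$ and $[X_1,X_3]=\pa_z$. So this is an ARS, and $(x,y,z,w)$ are privileged at $0$ with weights $(1,1,2,2)$. Its nilpotent approximation is $(X_1,X_2,x\pa_z,y\pa_z)$. These four fields are independent over $\R$, but the last two are collinear at every point. Items 1 and 2 of Corollary \ref{main} hold, although the approximation is not an ARS.

\section{The non-nilpotent case}

\begin{corollary}\label{nonnil}
If $m<n$, the nonzero fields among $\widetilde X_{m+1},\dots,\widetilde X_n$ do not belong to $\g$, and they are projections of linear fields. If $m=n-1$, then $\Li$ is solvable.
\end{corollary}

\demo These fields have degree $0$, whereas $\g\subset\V^-$, and Corollary \ref{main} applies to them. If $m=n-1$, then $\Li\subset\R F_n+\V^-$, so $[\Li,\Li]$ lies in the nilpotent algebra $\V^-$.
\fin

\noindent\textbf{Example 2}

In $\R^3$ take
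$$
X_1=\pa_x,\quad X_2=\pa_y+x\pa_z,\quad X_3=z\pa_z.
$$
The weights are $(1,1,2)$, we have $k=m=2$, and the frame is its own solvable approximation. The ideal $\g$ is spanned by $\pa_x$, $\pa_y$, $\pa_z$ and $x\pa_z=[X_2,X_3]$. The group $G$ acts by
$$
(x,y,z)\longmapsto(x+a,\ y+b,\ z+cx+d),
$$
so that $\pi(a,b,c,d)=(a,b,d)$ and $H=\{a=b=d=0\}$. Conjugation by the flow of $X_3$ sends $(a,b,c,d)$ to $(a,b,e^tc,e^td)$. Its generator is the linear field $c\,\pa_c+d\,\pa_d$, which projects onto $X_3$.

\end{document}
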